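\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\MC}{\mathsf{MC}}

\title{A Short Proof of Shapley Fairness\\ for the Permutation Diffusion Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a diffusion auction, a buyer creates welfare both by bidding and by
inviting her neighbors. Gu, Ge, Zhang and Zhao measure this by her Shapley
contribution. Their main theorem concerns $k$ homogeneous items and buyers
with non-increasing marginal values: the Permutation Diffusion Auction (PDA),
with ties broken independently of its random order, gives each truthful buyer
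an expected utility between $\frac{1}{k+1}$ times her Shapley contribution
and the whole of it.

We give a short, self-contained proof. The recursive classification of orders
in the original proof is replaced by one inequality, obtained by conditioning
on the last agent. We also show that, over networks of unbounded size,
$\frac{1}{k+1}$ is the best constant for PDA for every $k$, which was left
open for $k\ge2$. For $k$ heterogeneous items, the lower bound on utility
holds with the same proof, while the upper bound can fail.
\end{abstract}

\section{Introduction}

Diffusion auctions, introduced by Li et al.~\cite{li2017}, sell items over a
social network in which the seller knows only her own neighbors. Every other
buyer has to be invited, so the mechanism must make it worthwhile to invite a
competitor. This raises the question of whether a buyer's reward reflects what
she brings to the market.

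Gu, Ge, Zhang and Zhao~\cite{gu2026} take the Shapley value~\cite{shapley1953}
of the welfare game as the benchmark. Their \emph{Permutation Diffusion
Auction} (PDA) visits the agents, the seller included, in a random order, and
settles each buyer's allocation and payment on the spot. Their main theorem
states that, for $k$ homogeneous items and non-increasing marginal values,
PDA is $\frac1{k+1}$-\emph{Shapley fair}.

The difficulty lies in showing that PDA sells nothing with probability at
least $\frac1{k+1}$. The proof in~\cite{gu2026} follows the moment at which
the top bidders become connected to the seller. It treats small markets
separately, compares two families of orders, divides the remaining orders into
classes by the agent who completes the connection and her predecessors, and
recurses on each class with two stopping conditions.

We look at the \emph{last} agent instead. If she is the seller, nothing is
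sold. If she is a buyer who gets nothing in the efficient allocation, she
cannot cause the first sale, and induction applies. At most $k$ other choices
remain, and the seller's probability of $1$ is enough to cover a share of
$\frac1{k+1}$ for herself and for each of them. The argument never asks when
or through whom a buyer becomes connected.

\subsection{Our Contributions}
Throughout, ties between efficient allocations are broken by an arbitrary
fixed rule that does not look at the random order.
\begin{enumerate}
\item We prove the fairness theorem of~\cite{gu2026} in full
(Theorem~\ref{thm:fair}), using none of the results of that paper. This
includes the upper bound on a buyer's utility, which is stated there without a
separate argument.
\item We show that the constant $\frac1{k+1}$ is tight for PDA for every $k$
as the number of buyers grows (Theorem~\ref{thm:tight}). Gu et al.\ show this
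for $k=1$ and ask about $k\ge 2$.
\item For $k$ heterogeneous items and arbitrary valuations, the same proof
guarantees a truthful buyer at least $\frac1{k+1}$ of her Shapley contribution
(Theorem~\ref{thm:comb}). With complementary items she may receive more than
her Shapley contribution (Example~\ref{ex:comb}).
\end{enumerate}

\subsection{Related Work}

\noindent\textbf{Diffusion Auctions.}
The model, the mechanism and Theorems~\ref{thm:ic} and~\ref{thm:fair} are due
to Gu et al.~\cite{gu2026}, whose proof is the only earlier one we know. We
keep two of their ideas: reducing the lower bound to the event that nothing is
sold, and weighing the seller against at most $k$ top bidders. The incentive
analysis is also theirs, and is an instance of the argument of
Groves~\cite{groves1973}. Zhang et al.~\cite{zhang2026} have since studied
randomized diffusion auctions with other goals, including approximate
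efficiency and non-negative revenue.

\smallskip
\noindent\textbf{Backwards Analysis.}
Conditioning on the last element of a random order is a standard technique,
popularized by Seidel~\cite{seidel1993}. Kesselheim et
al.~\cite{kesselheim2013} apply it to online matching and combinatorial
auctions, and it underlies the forbidden sets method of Soto, Turkieltaub and
Verdugo~\cite{soto2018}. These works also bound the probability that no
blocking selection occurs by observing that only a few elements of each prefix
can cause one. Proposition~\ref{prop:unsold} applies this technique to PDA,
where the seller's turn plays the role of the end of the sampling phase.

\section{Preliminaries}

A seller $s$ has $k\ge1$ homogeneous items. The set of buyers is $N$, with
$|N|=n$, and $V=N\cup\{s\}$ is the vertex set of a social network. Buyer $i$
has a neighbor set $r_i$ and a valuation $v_i:\{0,\dots,k\}\to\mathbb R$ with
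$v_i(0)=0$, whose \emph{marginal values} $v_i(t)-v_i(t-1)$ are non-increasing
in $t$. She reports a valuation $v'_i$ of the same kind and a set
$r'_i\subseteq r_i$, and is \emph{truthful} if $(v'_i,r'_i)=(v_i,r_i)$. If she
receives $\pi_i$ items and pays $p_i$, her utility is $v_i(\pi_i)-p_i$. We
suppress the reports in the notation.

For $B\subseteq V$, the \emph{feasible set} $F(B)$ consists of the buyers that
can be reached from $s$ by a path of reported links inside $B$. It grows with
$B$, and it is empty if $s\notin B$.

An \emph{allocation} is a vector $y\in\mathbb Z_{\ge0}^N$ with
$\sum_jy_j\le k$. Its social welfare is $\SW(y)=\sum_jv'_j(y_j)$. Let $x$ be
an allocation supported on $F(B)$, which represents the items already sold.
Write $\Pi(B,x)$ for the set of allocations $y\ge x$ supported on $F(B)$, and
put
\[
\SW^*(B,x)=\max_{y\in\Pi(B,x)}\SW(y).
\]
Let $\pi^*(B,x)$ be a maximizer, selected by any fixed rule that depends only
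on this optimization problem. For example, one can take the lexicographically
first maximizer.

For an order $o$ of $V$, let $o_{\prec i}$ be the set of agents before $i$,
and let $o_{\preceq i}=o_{\prec i}\cup\{i\}$.

\begin{definition}
The \emph{Shapley contribution} of buyer $i$ is $\phi_i=\mathbb E[\MC_i^o]$,
where $o$ is a uniformly random order of $V$ and
\[
\MC_i^o=\SW^*(o_{\preceq i},0)-\SW^*(o_{\prec i},0).
\]
\end{definition}

\begin{definition}
A mechanism is \emph{individually rational} (IR) if a truthful buyer has
non-negative expected utility, and \emph{incentive compatible} (IC) if being
truthful maximizes her expected utility. It is \emph{$\epsilon$-Shapley fair}
if the expected utility of each truthful buyer $i$ lies in
$[\epsilon\phi_i,\phi_i]$. Each condition must hold for all of her types and
all reports of the other buyers.
\end{definition}

\section{Permutation Diffusion Auction}

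We recall the mechanism and its incentive properties, and then prove the
fairness theorem.

\subsection{The Definition of PDA}

On her turn, a buyer receives her own share of an efficient allocation among
the agents visited so far, with earlier sales kept in place. She pays the
welfare that the others lose through her arrival, which may be negative.

\begin{algorithm}[htb]
\caption{Permutation Diffusion Auction~\cite{gu2026}}
\label{alg:pda}
\begin{algorithmic}[1]
\STATE Set $\pi\leftarrow0$ and draw a uniformly random order $o$ of $V$.
\FOR{each buyer $i$, in the order $o$}
\STATE $B\leftarrow o_{\prec i}$ and $x\leftarrow\pi$
\STATE $\pi_i\leftarrow\pi^*_i(B\cup\{i\},x)$
\STATE $p_i\leftarrow\SW^*(B,x)-\SW^*(B\cup\{i\},x)+v'_i(\pi_i)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In~\cite{gu2026} the loop stops once all items are sold. This gives the same
outcome, because from then on lines 4 and 5 return zero.

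\medskip
\noindent\textit{Remark.}
As in the notation of~\cite{gu2026}, $\pi^*$ depends on the set of visited
agents and not on their order. The fairness theorem needs this convention.
Take $k=1$ and a star centered at $s$, where $i$ has value $2$ and all other
buyers have value $1$, so that $\phi_i\ge\frac12$. If ties favored the current
buyer, $i$ could gain only by coming immediately after $s$, and her expected
utility would be at most $\frac2{n+1}$.

\subsection{IC and IR Analysis}

\begin{theorem}[\cite{gu2026}]\label{thm:ic}
PDA is IR and IC.
\end{theorem}

\begin{proof}
Fix $o$ and a buyer $i$, and let $B$ and $x$ be as on her turn. Her report
affects neither $x$ nor $\SW^*(B,x)$. With $y=\pi^*(B\cup\{i\},x)$, her
utility is
\[
v_i(y_i)+\sum_{j\ne i}v'_j(y_j)-\SW^*(B,x).
\]
Reporting all of $r_i$ makes $\Pi(B\cup\{i\},x)$ as large as possible, and
reporting $v_i$ makes $y$ maximize this expression over that set. This proves
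IC. Her utility when truthful is
\begin{equation}\label{eq:utility}
u_i^o=\SW^*(B\cup\{i\},x)-\SW^*(B,x)\ge0,
\end{equation}
since $\Pi(B,x)\subseteq\Pi(B\cup\{i\},x)$. This proves IR.
\end{proof}

\subsection{Fairness Analysis}

\begin{theorem}[\cite{gu2026}]\label{thm:fair}
For $k$ homogeneous items and non-increasing marginal values, PDA is
$\frac1{k+1}$-Shapley fair. That is, whatever the others report, every
truthful buyer $i$ satisfies
\[
\frac{\phi_i}{k+1}\le\mathbb E[u_i^o]\le\phi_i.
\]
\end{theorem}

The proof uses one fact about a single order and one about a random order.
For $B\subseteq V$, let $\mu(B)$ be the probability that the loop of PDA sells
nothing when it is run on a uniformly random order of $B$.

\begin{proposition}\label{prop:order}
For every order $o$ and truthful buyer $i$, we have $u_i^o\le\MC_i^o$, with
equality if nothing is sold before $i$.
\end{proposition}

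\begin{proposition}\label{prop:unsold}
For every $B\subseteq V$, we have $\mu(B)\ge\frac1{k+1}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Let $B$ and $x$ be as on $i$'s turn. The equality is the case $x=0$
of~\eqref{eq:utility}. For the inequality, we check that earlier sales only
raise the cost of taking items away from $F(B)$.

List all reported marginal values of the buyers in $F(B)$, together with $k$
zeros for unallocated items, as $c_1\ge c_2\ge\cdots$. Delete the first $x_j$
marginal values of each buyer $j$, leaving $c'_1\ge c'_2\ge\cdots$. Only
$m=\sum_jx_j$ entries are deleted, so $c'_{t-m}\ge c_t$ for $m<t\le k$.
Since marginal values are non-increasing, the best welfare of $F(B)$ from $x$
and at most $r\le k-m$ further items is $\SW(x)+c'_1+\dots+c'_r$.

Let $g(q)$ be the best welfare of the newly feasible buyers
$F(B\cup\{i\})\setminus F(B)$ from at most $q$ items. Maximizing
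in~\eqref{eq:utility} over the number $q$ of items set aside for them gives
\[
u_i^o=\max_{0\le q\le k-m}\Big(g(q)-\sum_{t=k-q+1}^{k}c'_{t-m}\Big)
\le\max_{0\le q\le k}\Big(g(q)-\sum_{t=k-q+1}^{k}c_t\Big)=\MC_i^o,
\]
where the last equality is the same computation with $x=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unsold}]
We use induction on $|B|$. If $s\notin B$, no buyer is ever feasible and
$\mu(B)=1$. Otherwise, let $W$ be the set of buyers who get an item in
$\pi^*(B,0)$, so that $|W|\le k$. Condition on the last agent $j$, who is
uniform in $B$.

If $j=s$, no buyer is feasible on her turn, so nothing is sold. If
$j\notin W\cup\{s\}$, then nothing is sold before $j$ with probability
$\mu(B\setminus\{j\})\ge\frac1{k+1}$, and in that event $j$ receives
$\pi_j^*(B,0)=0$ items. Hence
\[
|B|\,\mu(B)\ \ge\ 1+\frac{|B|-1-|W|}{k+1}\ \ge\ \frac{|B|}{k+1}.\qedhere
\]
\end{proof}

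\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Condition on $o_{\prec i}=B$. Then $\MC_i^o$ is a constant $\Delta\ge0$, and
the order within $B$ is uniform. By~\eqref{eq:utility} and
Proposition~\ref{prop:order}, $u_i^o$ lies in $[0,\Delta]$ and equals $\Delta$
with probability at least $\mu(B)$. By Proposition~\ref{prop:unsold}, its
conditional expectation lies in $[\frac{\Delta}{k+1},\Delta]$. Averaging over
$B$ gives the theorem.
\end{proof}

The lower bound discards every order in which even one item is sold before
$i$. Our next result shows that this loses nothing in the worst case.

\begin{theorem}\label{thm:tight}
For every $k\ge1$ and $\epsilon>\frac1{k+1}$, there is an instance with $k$
homogeneous items and truthful buyers in which PDA gives some buyer $i$ an
expected utility less than $\epsilon\phi_i$.
\end{theorem}

\begin{proof}
Take a path $s,a_1,\dots,a_L,i$ and attach $k$ further buyers $b_1,\dots,b_k$
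to $s$, so that $|V|=L+k+2$. Let
\[
v_i(q)=2\min(q,1),\qquad v_{a_L}(q)=2\min(q,k-1),\qquad v_{b_j}(q)=\min(q,1),
\]
and let all other valuations be zero. As $i$ is a leaf,
$u_i^o\le\MC_i^o\le2$ in every order. When $i$ is last,
$\MC_i^o=2k-(2k-1)=1$, so $\phi_i\ge1/|V|$.

Let $P$ be the event that $i$ follows all of $s,a_1,\dots,a_L$. Outside $P$
she is infeasible on her turn, and $u_i^o=0$. Let $Q\subseteq P$ be the event
that $i$ is last and one of $a_1,\dots,a_L$ is second to last. Then
\[
\Pr[P]=\frac1{L+2},\qquad \Pr[Q]=\frac1{|V|}\cdot\frac{L}{L+k+1}.
\]

Given $Q$, the relative order of $s,b_1,\dots,b_k$ is uniform, so some $b_j$
follows $s$ with probability $\frac{k}{k+1}$. Suppose this happens. Up to and
including the turn of $b_j$, both $a_L$ and $i$ are infeasible. If nothing has
been sold before that turn, there are enough items for all of
$b_1,\dots,b_k$, so $b_j$ receives at least one. In either case, an item is
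sold to a buyer other than $a_L$ and $i$. Thus any allocation allowed on $i$'s
turn gives $a_L$ and $i$ at most $k-1$ items together. Moving $i$'s items to
$a_L$ then loses no welfare, so $u_i^o=0$ by~\eqref{eq:utility}.

On the rest of $Q$ we have $u_i^o\le\MC_i^o=1$. Therefore
\[
\frac{\mathbb E[u_i^o]}{\phi_i}\le
|V|\Big(\frac{\Pr[Q]}{k+1}+2\big(\Pr[P]-\Pr[Q]\big)\Big).
\]
As $L\to\infty$, both $|V|\Pr[P]$ and $|V|\Pr[Q]$ tend to $1$, so the
right-hand side tends to $\frac1{k+1}$.
\end{proof}

\section{Extension to Combinatorial Auctions}

Now let the $k$ items be distinct, and let each buyer have an arbitrary
valuation on bundles that is zero on the empty bundle. An allocation assigns
disjoint bundles, and $y\ge x$ means that $y_j\supseteq x_j$ for all $j$. With
this reading, Algorithm~\ref{alg:pda} is the Combinatorial PDA (CPDA)
of~\cite{gu2026}.

\begin{theorem}\label{thm:comb}
In CPDA with $k$ items, every truthful buyer $i$ has expected utility at least
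$\frac{\phi_i}{k+1}$.
\end{theorem}

\begin{proof}
Equation~\eqref{eq:utility} still holds, so $u_i^o\ge0$ always, and
$u_i^o=\MC_i^o$ if nothing is sold before $i$. At most $k$ buyers get a
non-empty bundle in any allocation, so the proof of
Proposition~\ref{prop:unsold} is unchanged. Conditioning on $o_{\prec i}$ as
before gives the bound.
\end{proof}

This improves the factor $\frac1n$ of~\cite{gu2026} whenever $n>k+1$. The
inequality in Proposition~\ref{prop:order}, however, used non-increasing
marginal values. The upper bound $\mathbb E[u_i^o]\le\phi_i$, which is part of
the statement for CPDA in~\cite[Theorem~3]{gu2026}, can fail when items are
complements.

\begin{example}\label{ex:comb}
There are two items $X,Y$ and three truthful buyers, each adjacent only to
$s$. Buyer $1$ has value $1$ for any bundle containing $X$, buyer $2$ has
value $3$ for $\{X,Y\}$, and buyer $3$ has value $1$ for any bundle containing
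$Y$. All other values are zero. Break ties by allocating as few items as
possible.

If $s$ precedes buyer $3$ and buyer $2$ follows her, then $Y$ is unsold on her
turn and $u_3^o=\MC_3^o=1$. In every other order, $u_3^o\ge0=\MC_3^o$. In the
order $(s,1,2,3)$ this inequality is strict: buyer $1$ gets $X$, buyer $2$
gets nothing, and $u_3^o=1$. Hence $\mathbb E[u_3^o]\ge\phi_3+\frac1{24}$.
\end{example}

\section{Discussion}

The factor $\frac1{k+1}$ comes from two facts: nothing is sold before the
seller's turn, and an allocation has at most $k$ winners. The shape of the
valuations matters only for the upper bound. The network matters in our tight
example, where a long path keeps a high bidder out of the market until an item
has probably gone to a low bidder. It would be interesting to determine the
best constant for PDA on networks without long paths.

Our results do not address the seller's revenue. In particular, they do not
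answer the question of Gu et al.\ of whether Shapley fairness, IC and IR can
be achieved without a deficit.

\end{document}
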